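# One Inequality Yields Linear Convergence of DCA-based Algorithms to D-stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract** Tao and Li proved that a *piecewise* error bound and a *piecewise* isocost condition imply linear convergence of four algorithms for difference-of-convex programs in which the subtracted function is a finite maximum. We give a short, self-contained proof that treats all four at once. It rests on one inequality, obtained from convexity and evaluated at two points. The assumptions and the range of extrapolation parameters are unchanged, and the rate is explicit. One clause of the original statement needs a correction: for PEDCA$_e$, the $A_{\varepsilon'}$-stationarity of the limit must refer to the proximal decomposition of the objective. We prove that version and give a counterexample to the literal one.

**Keywords** Difference-of-convex programming · Extrapolation · Linear convergence · Error bound

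**Mathematics Subject Classification** 90C26 · 90C30

## 1 Introduction

This paper concerns the rate at which difference-of-convex (DC) algorithms approach directional stationary points of

$$\min_{x\in\mathbb R^n}\ F(x)=H(x)-G(x),\qquad H=H_s+H_n,\qquad G=\max_{1\le i\le m}g_i. \tag{1}$$

The functions $F_i=H-g_i$ are the *pieces* of $F$, so that $F=\min_iF_i$. They all equal $+\infty$ outside $\operatorname{dom}H_n$. We work under the two assumptions of Tao and Li [12].

**Assumption 1**

*(a) $H_n$ is proper, closed and convex. Each of $H_s,g_1,\dots,g_m$ is convex and differentiable on an open convex set containing $\operatorname{dom}H_n$, and the gradients are Lipschitz there with constants $L_s,L_1,\dots,L_m$.*

*(b) $H_n,g_1,\dots,g_m$ are $\sigma$-strongly convex, where $\sigma>0$.*

*(c) $F$ is bounded below and has bounded sublevel sets.*

Put $\hat L=\max_iL_i$. The classical and the proximal DC algorithm replace $F_i$ by the convex models

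$$D_i(u;x)=H(u)-g_i(x)-\langle\nabla g_i(x),u-x\rangle, \tag{2}$$

$$Q_i(u;z,x)=H_n(u)+H_s(z)+\langle\nabla H_s(z),u-z\rangle+\frac{L_s}{2}\|u-z\|^2-g_i(x)-\langle\nabla g_i(x),u-x\rangle, \tag{3}$$

respectively. The proximal step and the stationary set of the $i$th piece are

$$\mathcal T^{(i)}(x)=\operatorname*{argmin}_uQ_i(u;x,x),\qquad \Omega^{(i)}=\{x:\nabla g_i(x)-\nabla H_s(x)\in\partial H_n(x)\}.$$

**Assumption 2** *Every $i$ with $\Omega^{(i)}\ne\emptyset$ satisfies the following.*

*(a) (Error bound) Given $\zeta\ge\inf F$, there are $\tau,\delta>0$ such that $F(x)\le\zeta$ and $\|x-\mathcal T^{(i)}(x)\|\le\delta$ imply*

$$\operatorname{dist}(x,\Omega^{(i)})\le\tau\|x-\mathcal T^{(i)}(x)\|.$$

*(b) (Isocost) For some $\mu>0$, any two points of $\Omega^{(i)}$ with different values of $F_i$ are at least $\mu$ apart.*

Pang, Razaviyayn and Alvarado [11] obtained d-stationary accumulation points by solving one subproblem for each nearly active piece. Lu, Zhou and Sun [8] and Lu and Zhou [7] added proximal steps and extrapolation. Dong and Tao [2] proved linear convergence of two methods without extrapolation, sDCA and $\varepsilon$-DCA, under an additional linear regularity condition.

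Tao and Li removed that condition and also covered the extrapolated methods sPDCA$_e$ and PEDCA$_e$ [12, Theorems 3.2, 3.3, 4.2 and 4.3]. This is the result we reprove. Their argument uses nine preparatory statements, some with proofs deferred to [2, 7]. It studies how the accumulation set meets the sets $\Omega^{(i)}$ and the regions where each piece is active. The rates then come from two separate proofs, each with a two-step recursion and several cases.

Another approach uses the Kurdyka–Łojasiewicz (KL) property. Li and Pong [5] showed that the error bound and isocost conditions give the KL exponent $1/2$. Liu, Pong and Takeda [6] analyzed the extrapolated proximal DC algorithm through a KL potential. Le Thi, Huynh and Pham Dinh [4] proved sequential convergence without extrapolation when each piece satisfies a Łojasiewicz inequality. Starting from Assumption 2, this approach requires both a derivation of the KL inequality and a convergence proof based on it. The general frameworks in [1, 14] concern weakly convex functions, and $F$ need not be weakly convex.

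Our proof follows the scheme of Luo and Tseng [9], which compares a descent estimate with an estimate of the remaining cost. The simplification is that *both estimates, for all four algorithms, are instances of the single inequality (10) below*. This inequality absorbs the extrapolation and gives descent directly in terms of the residual in Assumption 2(a). The result is a one-step contraction. We need no comparison of residuals with step lengths, no projections onto accumulation sets, and no case distinctions in the recursion.

Several ingredients are borrowed. The form of the merit function, and the use of stationarity to bound a stationary value by the limiting value, appear in Wen, Chen and Pong [13, Lemma 3.6], who treat a single piece. Testing a convex model along a segment is a device used by Nesterov [10]. Measuring progress by the optimal value of a model underlies the proximal Polyak–Łojasiewicz analysis of Karimi, Nutini and Schmidt [3]. General index sets containing an active piece occur in [4], and the limit passage in Step 2 below is standard [4, 12]. Our contribution is inequality (10) and the resulting proof.

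Section 2 collects definitions and elementary bounds. Section 3 contains the entire convergence proof. Section 4 identifies the limit for PEDCA$_e$ and $\varepsilon$-DCA and gives the counterexample. Section 5 concludes.

## 2 Preliminary

A sequence converges *R-linearly* if its distance to the limit is $O(q^k)$ for some $q\in(0,1)$. It converges *Q-linearly* if that distance eventually contracts by such a factor at every step.

The smooth functions in Assumption 1 have Lipschitz gradients, so they and their gradients extend continuously to the closure of $\operatorname{dom}H_n$. Hence $F$ is lower semicontinuous. Since $\partial H_n$ has a closed graph, each $\Omega^{(i)}$ is closed.

Let $x\in\operatorname{dom}H_n$. The usual lower and upper quadratic bounds for $g_i$ and for $H_s$ read

$$F_i(u)+\frac\sigma2\|u-x\|^2\le D_i(u;x)\le F_i(u)+\frac{\hat L}2\|u-x\|^2, \tag{4}$$

$$D_i(u;x)\le Q_i(u;z,x)\le D_i(u;x)+\frac{L_s}2\|u-z\|^2. \tag{5}$$

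Also $D_i(x;x)=Q_i(x;x,x)=F_i(x)$, and the optimality condition for convex functions gives

$$x\in\Omega^{(i)}\iff x\text{ minimizes }D_i(\cdot\,;x)\iff x\text{ minimizes }Q_i(\cdot\,;x,x). \tag{6}$$

Write $\mathcal M_\varepsilon(x)=\{i:g_i(x)\ge G(x)-\varepsilon\}$. The indices in $\mathcal M(x)=\mathcal M_0(x)$ are called *active*.

**Definition 2.1** [11] A point $x$ is *weak d-stationary* if $x\in\Omega^{(i)}$ for some $i\in\mathcal M(x)$. It is *d-stationary* if this holds for every $i\in\mathcal M(x)$.

**Definition 2.2** [2, 12] A point $x\in\operatorname{dom}H_n$ is *$A_\varepsilon$-stationary* if, for every $i\in\mathcal M_\varepsilon(x)$, the vector $\nabla g_i(x)$ is a $(G(x)-g_i(x))$-subgradient of $H$ at $x$. Written out, this means

$$F(x)\le D_i(u;x)\qquad\text{for all }u\in\mathbb R^n,\ i\in\mathcal M_\varepsilon(x).$$

This notion depends on the DC decomposition. For the *proximal decomposition*

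$$F=\Big(H_n+\frac{L_s}2\|\cdot\|^2\Big)-\max_i\Big(g_i+\frac{L_s}2\|\cdot\|^2-H_s\Big),$$

the model (2) becomes $Q_i(u;x,x)$, and Definition 2.2 takes the following form.

**Definition 2.3** A point $x\in\operatorname{dom}H_n$ is *proximally $A_\varepsilon$-stationary* if

$$F(x)\le Q_i(u;x,x)\qquad\text{for all }u\in\mathbb R^n,\ i\in\mathcal M_\varepsilon(x).$$

Both notions imply d-stationarity by (6). They coincide when $L_s=0$ by (5).

## 3 Linear Convergence to a Weak D-stationary Point

We analyze the following scheme. As in [12], the extrapolated points are understood to lie in the set on which $H_s$ is smooth, so that the iteration is defined.

> **Algorithm 1**
>
> Take $x^{-1}=x^0\in\operatorname{dom}H_n$ and $\beta_k\in[0,\bar\beta]$, where $L_s\bar\beta^2<\sigma$.
>
> For $k=0,1,2,\dots$, choose $I_k\subseteq\{1,\dots,m\}$ containing some $i_k\in\mathcal M(x^k)$, and compute
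>
> $$z^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k,i}=\operatorname*{argmin}_uQ_i(u;z^k,x^k)\quad(i\in I_k), \tag{7}$$
>
> $$x^{k+1}\in\operatorname*{argmin}_{u\in\{x^{k,i}\,:\,i\in I_k\}}\Big\{F(u)+\frac\sigma2\|u-x^k\|^2\Big\}. \tag{8}$$

The choice $I_k=\{i_k\}$ is sPDCA$_e$, and $I_k=\mathcal M_\varepsilon(x^k)$ with $\varepsilon>0$ is PEDCA$_e$. With $H_n=H$, $H_s=0$, $L_s=0$ and $\bar\beta=0$, these become sDCA and $\varepsilon$-DCA. The active index $i_k$ need not be the index selected in (8).

Define

$$\theta=\bar\beta\sqrt{L_s/\sigma}\in[0,1),\qquad d_k=\|x^k-x^{k-1}\|,\qquad E_k=F(x^k)+\frac\sigma2d_k^2.$$

**Lemma 3.1** *Under Assumption 1, for all $k\ge0$, $i\in I_k$ and $u,v\in\mathbb R^n$,*

$$E_{k+1}\le Q_i(u;z^k,x^k), \tag{9}$$

$$E_{k+1}\le\theta E_k+(1-\theta)\Big[D_{i_k}(v;x^k)+\frac{L_s}2\|v-x^k\|^2\Big]. \tag{10}$$

*Proof* Use (8) with $F\le F_i$, then the lower bounds in (4) and (5), and then (7):

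$$E_{k+1}\le F_i(x^{k,i})+\frac\sigma2\|x^{k,i}-x^k\|^2\le Q_i(x^{k,i};z^k,x^k)\le Q_i(u;z^k,x^k).$$

This is (9). Now take $i=i_k$ and $u=\theta x^k+(1-\theta)v$. Since $\sqrt{L_s}\,\beta_k\le\theta\sqrt\sigma$, the triangle inequality gives

$$\sqrt{L_s}\,\|u-z^k\|\le\theta\sqrt\sigma\,d_k+(1-\theta)\sqrt{L_s}\,\|v-x^k\|.$$

By convexity of $t\mapsto t^2$ and of $D_{i_k}(\cdot\,;x^k)$, and because $i_k$ is active,

$$\begin{aligned}
\frac{L_s}2\|u-z^k\|^2&\le\theta\,\frac\sigma2d_k^2+(1-\theta)\frac{L_s}2\|v-x^k\|^2,\\
D_{i_k}(u;x^k)&\le\theta F(x^k)+(1-\theta)D_{i_k}(v;x^k).
\end{aligned}$$

By (9) and (5), the sum of the left sides is at least $E_{k+1}$. This proves (10). □

**Theorem 3.1** *Let Assumptions 1 and 2 hold, and let $\{x^k\}$ be produced by Algorithm 1. Let $\tau$ be the largest of the finitely many error bound constants for $\zeta=F(x^0)$, and put*

$$\kappa=\frac{(L_s+\hat L)\tau^2}{\sigma},\qquad q=\frac{\theta+\kappa}{1+\kappa}\in(0,1).$$

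*Then $\{x^k\}$ converges to a weak d-stationary point $x^\infty$. With $F^*=F(x^\infty)$, the following hold.*

*(i) $0\le E_{k+1}-F^*\le q\,(E_k-F^*)$ for all large $k$.*

*(ii) $\|x^k-x^\infty\|=O(q^{k/2})$. Both $F(x^k)-F^*$ and $\Delta^k:=F(x^k)+\frac12\beta_k^2L_sd_k^2-F^*$ are $O(q^k)$.*

*(iii) If $\theta=0$, then $0\le F(x^{k+1})-F^*\le q\,(F(x^k)-F^*)$ for all large $k$.*

*(iv) If $i\in I_k$ for infinitely many $k$, then $F(x^\infty)\le Q_i(u;x^\infty,x^\infty)$ for all $u$.*

*Proof* Let $r_k=\|x^k-\mathcal T^{(i_k)}(x^k)\|$.

*Step 1: evaluate (10) at the proximal step.* The point $v=\mathcal T^{(i_k)}(x^k)$ minimizes the $(\sigma+L_s)$-strongly convex function $Q_{i_k}(\cdot\,;x^k,x^k)$, whose value at $x^k$ is $F(x^k)$. Together with (5), this gives

$$D_{i_k}(v;x^k)\le Q_{i_k}(v;x^k,x^k)\le F(x^k)-\frac{\sigma+L_s}2r_k^2.$$

The bracket in (10) is therefore at most $F(x^k)-\frac\sigma2r_k^2=E_k-\frac\sigma2(d_k^2+r_k^2)$, and so

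$$(1-\theta)\frac\sigma2\,(d_k^2+r_k^2)\le E_k-E_{k+1}. \tag{11}$$

Since $E_k\ge\inf F$, the sequence $\{E_k\}$ decreases to a finite limit. Denote this limit by $F^*$; Step 4 identifies it with $F(x^\infty)$. By (11), $d_k\to0$ and $r_k\to0$, and hence $F(x^k)\to F^*$. Moreover $F(x^k)\le E_0=F(x^0)$, so $\{x^k\}$ is bounded.

*Step 2: pass to the limit in (9).* Suppose that $x^k\to\hat x$ along a subsequence on which a fixed index $i$ belongs to $I_k$. Then $z^k\to\hat x$ along it too. Lower semicontinuity gives $F(\hat x)\le F^*$, so $\hat x\in\operatorname{dom}H_n$, and (9) yields

$$F(\hat x)\le F^*\le Q_i(u;\hat x,\hat x)\qquad\text{for all }u. \tag{12}$$

If $i=i_k$ along the subsequence, then $i\in\mathcal M(\hat x)$ by continuity, so $F(\hat x)=Q_i(\hat x;\hat x,\hat x)$. In that case (12) and (6) show that $F(\hat x)=F^*$ and $\hat x\in\Omega^{(i)}$.

By boundedness, such a subsequence exists for every index that occurs infinitely often in $\{i_k\}$. Thus $\Omega^{(i_k)}\ne\emptyset$ for all large $k$.

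*Step 3: evaluate (10) at a nearest stationary point.* For large $k$, Assumption 2(a) now provides $\bar x^k\in\Omega^{(i_k)}$ with $\|\bar x^k-x^k\|\le\tau r_k$. By (6) and (4),

$$F_{i_k}(\bar x^k)\le D_{i_k}(x^k;\bar x^k)\le F(x^k)+\frac{\hat L}2\tau^2r_k^2\longrightarrow F^*.$$

The points $\bar x^k$ are bounded, and a bounded set of points at mutual distance at least $\mu$ is finite. By Assumption 2(b), the numbers $F_{i_k}(\bar x^k)$ therefore range over a finite set. Hence $F_{i_k}(\bar x^k)\le F^*$ for all large $k$.

For such $k$ and $v=\bar x^k$, the upper bound in (4) shows that the bracket in (10) is at most

$$F^*+\frac{L_s+\hat L}2\tau^2r_k^2=F^*+\kappa\,\frac\sigma2r_k^2.$$

Writing $e_k=E_k-F^*\ge0$ and using (11), we obtain

$$e_{k+1}\le\theta e_k+\kappa(1-\theta)\frac\sigma2r_k^2\le\theta e_k+\kappa(e_k-e_{k+1}). \tag{13}$$

That is, $e_{k+1}\le qe_k$.

*Step 4: conclusions.* We have $e_k=O(q^k)$, so $d_k^2=O(q^k)$ by (11). Thus $\{x^k\}$ has a limit $x^\infty$, and

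$$\|x^k-x^\infty\|\le\sum_{j>k}d_j=O(q^{k/2}).$$

Step 2 with $\hat x=x^\infty$ shows that $x^\infty$ is weak d-stationary, that $F(x^\infty)=F^*$, and that (iv) holds. Step 3 then gives (i). Both $F(x^k)-F^*$ and $\Delta^k$ differ from $e_k$ by at most $\frac\sigma2d_k^2$, which completes (ii).

If $\theta=0$, then (11) implies $\frac\sigma2r_k^2\le F(x^k)-F(x^{k+1})$, so $F(x^k)$ decreases to $F^*$. The first inequality in (13) now gives

$$F(x^{k+1})-F^*\le e_{k+1}\le\kappa\big(F(x^k)-F(x^{k+1})\big)$$

for large $k$, which is (iii). □

For sPDCA$_e$ and sDCA, Theorem 3.1 contains every assertion of [12, Theorems 3.2 and 3.3].

**Remark 3.1** The choice of $x^{k+1}$ enters the proof only through (9). For sDCA and $\varepsilon$-DCA, (9) reads $E_{k+1}\le D_i(u;x^k)$. By (5), it then also holds, with $z^k=x^k$, for any splitting $H=H_s+H_n$ satisfying Assumption 1. For these two methods, Assumption 2(a) may therefore be imposed for any such splitting.

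## 4 Linear Convergence of PEDCA$_e$ and $\varepsilon$-DCA to a D-stationary Point

Theorem 3.1 already gives the rates for these methods. It remains to identify the limit.

**Theorem 4.1** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon'<\varepsilon$.*

*(i) The iterates of PEDCA$_e$ converge R-linearly to a proximally $A_{\varepsilon'}$-stationary point, which is in particular d-stationary. The objective values converge R-linearly.*

*(ii) The iterates of $\varepsilon$-DCA converge R-linearly to an $A_{\varepsilon'}$-stationary point. The objective values converge Q-linearly.*

*Proof* By continuity, every $i\in\mathcal M_{\varepsilon'}(x^\infty)$ lies in $I_k=\mathcal M_\varepsilon(x^k)$ for all large $k$. So (i) follows from Theorem 3.1(ii) and (iv). For $\varepsilon$-DCA we have $L_s=\theta=0$. Definitions 2.2 and 2.3 then agree, and Theorem 3.1(iii) applies. □

Part (ii) is [12, Theorem 4.3], with the convergence of the objective values improved from R-linear to Q-linear.

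Part (i) is [12, Theorem 4.2] with the decomposition specified. That theorem asserts $A_{\varepsilon'}$-stationarity without qualification. However, the limit taken in the proof of [12, Theorem 4.1(iii)] yields exactly the inequality of Definition 2.3. The next example shows that Definition 2.2 can fail for the original decomposition, so the qualification is necessary.

**Example 1** Let $n=1$, $m=2$, $\varepsilon=1$ and

$$H_n(x)=g_1(x)=\frac{x^2}2,\qquad H_s(x)=\frac{x^2}2+\big(\min\{x,0\}\big)^2,\qquad g_2(x)=\frac{x^2}2+x-\frac15.$$

Assumption 1 holds with $\sigma=1$ and $L_s=3$. Each $F_i$ is differentiable and $1$-strongly convex, so $\Omega^{(i)}$ is a single point and

$$\operatorname{dist}(x,\Omega^{(i)})\le|F_i'(x)|=4\,|x-\mathcal T^{(i)}(x)|.$$

Thus Assumption 2 holds as well.

Start PEDCA$_e$ at $x^0=0$. Then $I_0=\{1,2\}$ and

$$Q_1(u;0,0)=2u^2,\qquad Q_2(u;0,0)=2u^2-u+\frac15.$$

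The two candidates are $0$ and $1/4$, and their values in (8) are $0$ and $1/80$. Hence $x^k=0$ for all $k$, whatever the $\beta_k$. On the other hand, $2\in\mathcal M_{1/2}(0)$ and

$$D_2\Big(\frac12;0\Big)=\frac14+\frac15-\frac12=-\frac1{20}<0=F(0).$$

The limit is therefore not $A_{1/2}$-stationary in the sense of Definition 2.2.

## 5 Conclusions

Linear convergence of sPDCA$_e$, PEDCA$_e$, sDCA and $\varepsilon$-DCA follows from evaluating (10) at the proximal step of an active piece and at a nearest stationary point of that piece. Under the assumptions of [12], this gives a one-step contraction of the merit function with the explicit factor $(\theta+\kappa)/(1+\kappa)$. All the convergence rates of [12] follow. So do the stationarity properties of the limits, with the correction for PEDCA$_e$ that Example 1 shows to be necessary.
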